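\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}

\title[Fluctuations of the ESD of a weighted covariance matrix]{A functional central limit theorem for the ESD of a weighted sample covariance matrix}
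\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M_N=\frac1N\sum_{i=1}^Nw_iY_iY_i^\top$, where the pairs $(Y_i,w_i)\in\R^p\times\R$ are i.i.d., $p/N\to\gamma\in(0,\infty)$, and $w_i$ may depend on $Y_i$ in any way. We assume that quadratic forms in $Y_i$ concentrate in $L^q$ for some $q>2$, as they do for i.i.d.\ standardized coordinates with $4+\epsilon$ moments. We prove that the empirical spectral distribution (ESD) is at expected Kolmogorov distance $O(N^{-1/2})$ from the Marchenko--Pastur law associated with the law of the weight, uniformly over all weights. If the weight and $(|Y_i|^2-p)/\sqrt p$ converge jointly in law, and the limiting weight has no atom at $0$, the rescaled difference of the distribution functions converges uniformly on $\R$ to an explicit Gaussian process. In P\'ech\'e's model, where the weight is a discontinuous function of a projection of rank $k\to\infty$, the mean of this process is a nonzero multiple of $\sqrt{\lim k/N}$. The main step is an approximation by a random Marchenko--Pastur law, whose error is at most $C(\log N)^{12}/N$ for i.i.d.\ sub-Gaussian coordinates and arbitrary weights.
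\end{abstract}
\maketitle

\section{Model and results}

The spectrum of the weighted sample covariance matrix
\[
M_N=\frac1N\sum_{i=1}^Nw_i\,Y_iY_i^\top
\]
has been understood since \cite{MP,SB} when the weights $w_i$ are independent of the vectors $Y_i\in\R^p$. P\'ech\'e \cite{Peche} considered weights that are functions of the vectors, and chiefly $w_i=g(|\Pi Y_i|^2/k)$, where $\Pi$ is a projector of rank $k\to\infty$ and $g$ jumps at $1$. She proved that the ESD has the same limit as for independent weights. The convergence is almost sure for Gaussian vectors, where her coupling gives a L\'evy distance $O(N^{-1/4})$ to a model with independent weights. It holds in probability for sub-Gaussian vectors and general weights, bounded away from $0$ and $\infty$, that converge in law. Xie \cite{Xie} obtains the same limit for nonnegative weights with no moment assumption, in the line of the quadratic form criteria of \cite{BaiZhou,Yaskov}. The limit sees neither $k$ nor the position of the range of $\Pi$, and the role of these two parameters is a question raised in \cite{Peche}.

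Finer results are available in neighbouring settings. For rates of convergence see \cite{GT,Chouard}, and for local laws with deterministic weights see \cite{KY}. The local laws of \cite{FMPW,MM} allow dependent coordinates, but they require the quadratic forms of the columns to concentrate, which fails for $\sqrt{w_i}\,Y_i$ when the weights have a nondegenerate limit. Ma, Yu and Zhou \cite{MYZ} treat the right edge when the relative fluctuations of the norms decay like a power of $N$. Central limit theorems at rate $\sqrt N$ for smooth linear statistics were proved in \cite{LiYao} for scale mixtures with an independent scale, and in \cite{JiLee} for Wigner matrices with an independent random potential.

In this article we find the exact rate in P\'ech\'e's theorem and the limit of the rescaled error, for the distribution function itself and under arbitrary dependence between $w_i$ and $Y_i$. Both the rank and the geometry of $\Pi$ appear at this order.

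\begin{assumption}\label{ass}
\begin{enumerate}
\item $(Y_i,w_i)_{i\le N}$ are independent copies of a pair $(Y,w)\in\R^p\times\R$, whose law may depend on $N$.
\item $\gamma_N:=p/N\to\gamma\in(0,\infty)$.
\item There are constants $q\ge2$ and $\kappa$ such that, for all real symmetric $A$,
\begin{equation}\label{eq:QF}
\|Y^\top AY-\tr A\|_{L^q}\le\kappa\|A\|_\HS .
\end{equation}
\end{enumerate}
\end{assumption}

Nothing is assumed about $w$: it may be signed, heavy tailed, or any measurable function of $Y$. For independent centered coordinates of variance $1$, \eqref{eq:QF} holds when the moments of order $2q$ are uniformly bounded \cite[Lemma B.26]{BS}. Constants $C$ depend only on $q$, $\kappa$ and on upper and lower bounds for $\gamma_N$.

For $\gamma>0$ and a probability measure $\nu$ on $\R$, let $\mu_{\gamma,\nu}$ be the generalized Marchenko--Pastur law \cite{MP,SB}. Its Stieltjes transform $m=m(z)$, $z\in\C^+$, is the unique solution in $\C^+$ of
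\begin{equation}\label{eq:MP}
z=-\frac1m+\int\frac{t\,d\nu(t)}{1+\gamma tm}.
\end{equation}
We set $\omega_{\gamma,\nu}(z):=-1/(\gamma m(z))\in\C^+$. The distribution functions of $\nu$, of $\mu_{\gamma,\nu}$ and of the ESD of a matrix $A$ are denoted by $F_\nu$, $F_{\gamma,\nu}$ and $F^A$. Our main result is the following.

\begin{theorem}\label{thm:clt}
Let Assumption \ref{ass} hold with $q>2$, and let $\nu_N$ be the law of $w$.

\textup{(i)} One has $\E\|F^{M_N}-F_{\gamma_N,\nu_N}\|_\infty\le CN^{-1/2}$.

\textup{(ii)} Suppose that $\big(w,(|Y|^2-p)/\sqrt p\big)\Rightarrow(W,R)$, where $W$ has law $H\ne\delta_0$. Let $\cX=\R$ if $H(\{0\})=0$, and otherwise let $\cX$ be a closed subset of $\R$ not containing $0$. For $x\in\cX$ the limit $\omega(x):=\lim_{z\to x}\omega_{\gamma,H}(z)$ exists and is not an atom of $H$. Moreover
\[
\sqrt N\big(F^{M_N}-F_{\gamma_N,\nu_N}\big)\ \Longrightarrow\ \mathbb G+\mathfrak b
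\]
for the uniform norm on $\cX$. Here $\mathbb G$ is a continuous centered Gaussian process and, with arguments taken in $[0,\pi]$,
\begin{align*}
\E\,\mathbb G(x)\mathbb G(y)&=\frac1{\pi^2\gamma^2}\Cov\big(\arg(\omega(x)-W),\,\arg(\omega(y)-W)\big),\\
\mathfrak b(x)&=\frac1{\pi\gamma^{3/2}}\,\E\Big[R\,\Imag\frac{W}{\omega(x)-W}\Big].
\end{align*}
\end{theorem}

\begin{remark}\label{rem:sharp}
No regularity of the edges of $\mu_{\gamma,H}$ is required. If $w\Rightarrow H$, the joint convergence in (ii) always holds along subsequences, because the second coordinate is bounded in $L^q$. If $H$ has no atom at $0$ and is not a point mass, then $\mathbb G\not\equiv0$. In that case no deterministic centering can give a rate better than $N^{-1/2}$.
\end{remark}

The dependence between $w$ and $Y$ enters only through $\mathfrak b$. We compute it in the model of \cite{Peche}.

\begin{corollary}\label{cor:proj}
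Let $p/N\to\gamma\in(0,\infty)$. Let $Y$ have i.i.d.\ coordinates with a fixed law of mean $0$ and variance $1$, with fourth moment $\mu_4>1$ and a finite moment of order $4+\epsilon$. Let $\Pi$ be an orthogonal projector of rank $k\to\infty$ such that
\[
\frac kN\to\alpha,\qquad 2+\frac{\mu_4-3}k\sum_{l=1}^p\Pi_{ll}^2\to\sigma^2 .
\]
Let $w=g(|\Pi Y|^2/k)$, where $g$ is Borel and has distinct positive one-sided limits $g(1^-)=a$, $g(1^+)=b$. Then Theorem \ref{thm:clt} applies with $H=\frac12\delta_a+\frac12\delta_b$ and $\cX=\R$, and
\begin{align*}
\mathbb G(x)&=\frac{\xi}{2\pi\gamma}\big(\arg(\omega(x)-b)-\arg(\omega(x)-a)\big),\qquad\xi\sim\mathcal N(0,1),\\
\mathfrak b(x)&=\frac{(\mu_4-1)\sqrt\alpha}{\sqrt2\,\pi^{3/2}\gamma^2\sigma}\,\Imag\Big(\frac b{\omega(x)-b}-\frac a{\omega(x)-a}\Big).
\end{align*}
The function $\mathfrak b$ vanishes identically if and only if $\alpha=0$.
\end{corollary}

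If the weights are computed from independent copies of the $Y_i$, then $\nu_N$ and $\mathbb G$ are unchanged and $\mathfrak b=0$. So the two models have the same limiting fluctuations exactly when $k=o(N)$. For $\alpha>0$ and $\mu_4\ne3$, the limit also depends on the position of the subspace, through $\sum_l\Pi_{ll}^2$.

Theorem \ref{thm:clt} rests on a much more accurate approximation by a random law. Set
\[
\hat w_i:=w_i\,\frac{|Y_i|^2}p,\qquad\hat\nu_N:=\frac1N\sum_{i=1}^N\delta_{\hat w_i}.
\]

\begin{theorem}\label{thm:approx}
Let Assumption \ref{ass} hold. For every $D>0$ and $N$ large enough, uniformly over the weights, with probability at least $1-N^{-D}$,
\[
\|F^{M_N}-F_{\gamma_N,\hat\nu_N}\|_\infty\le C\,N^{-q/(q+2)}(\log N)^{10}.
\]
If \eqref{eq:QF} holds for all $q\ge2$ with $\kappa q$ in place of $\kappa$, the right side can be replaced with $C(\log N)^{12}/N$.
\end{theorem}

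\begin{remark}
By the Hanson--Wright inequality \cite{RV}, the second case covers independent standardized coordinates that are uniformly sub-Gaussian. The bound is then optimal up to the logarithm, since $F^{M_N}$ jumps by at least $1/p$ at each eigenvalue while $\mu_{\gamma,\nu}$ has no atom outside $0$. If $w\Rightarrow H\ne\delta_0$, then $\hat\nu_N\Rightarrow H$ almost surely, so Theorem \ref{thm:approx} and Lemma \ref{lem:omega} give the almost sure convergence of the ESD to $\mu_{\gamma,H}$. This contains both ESD theorems of \cite{Peche}. We do not know whether the exponent $q/(q+2)$ is optimal, and we do not study outliers.
\end{remark}

Section \ref{sec:clt} derives Theorem \ref{thm:clt} from Theorem \ref{thm:approx}, and Section \ref{sec:proj} proves Corollary \ref{cor:proj}. Theorem \ref{thm:approx} is proved in Section \ref{sec:approx}, where we insert the rank one terms one at a time, as in \cite{MP}. We follow the resolvent along a characteristic, a method used for local laws in \cite{vSW,MM}. The idea of conditioning on narrow bins and then compensating with conditional second moments appears in \cite{MYZ}, for the norms of the observations.

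\section{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

From now on $\arg$ is the principal argument. For $f$ bounded and $z\in\overline{\C^+}$, let
\[
\cP[f](z):=\E f(\Real z+\mathcal C\Imag z),
\]
where $\mathcal C$ is a standard Cauchy variable. This is the harmonic extension of $f$. For a probability measure $\rho$ and $z\in\C^+$, set
\[
L_\rho(z):=\int\arg(x-z)\,d\rho(x)=-\pi\,\cP[F_\rho](z).
\]

\subsection{Dependence of the Marchenko--Pastur law on the weights}

In terms of $\omega=\omega_{\gamma,\nu}(z)$, equation \eqref{eq:MP} and its imaginary part give
\begin{equation}\label{eq:omega}
z=\gamma\omega+\omega\int\frac{t\,d\nu(t)}{\omega-t},\qquad\int\Big|\frac t{\omega-t}\Big|^2d\nu(t)=\gamma-\frac{\Imag z}{\Imag\omega}<\gamma .
\end{equation}
In particular $|z|\le(\gamma+\sqrt\gamma)|\omega|$. Thus $m$ is bounded away from $z=0$, and $\mu_{\gamma,\nu}$ has no atom outside $0$.

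\begin{lemma}\label{lem:log}
Let $z\in\C^+$ and $\mu=\mu_{\gamma,\nu}$. Then
\begin{equation}\label{eq:log}
L_\mu(z)=-\arg m-\Imag(zm)+\frac1\gamma\int\arg(1+\gamma tm)\,d\nu(t)
\end{equation}
at $m=m(z)$, and the right side is stationary in $m$ at this point.
\end{lemma}

\begin{proof}
The differential of the right side in $m$ is $\Imag\big[\big(-\frac1m-z+\int\frac{t\,d\nu}{1+\gamma tm}\big)dm\big]$, which vanishes by \eqref{eq:MP}. Hence both sides have differential $-\Imag(m(z)\,dz)$ in $z$. As $z\to i\infty$ one has $zm\to-1$, and both sides tend to $-\pi/2$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $z\in\C^+$, and write $\omega_s=\omega_{\gamma,\nu_s}(z)$ for $s\in[0,1]$.

\textup{(a)} If $\nu_s=(1-s)\nu_0+s\nu_1$, then
\[
\cP[F_{\gamma,\nu_1}-F_{\gamma,\nu_0}](z)=\frac1\gamma\int_0^1\cP[F_{\nu_1}-F_{\nu_0}](\omega_s)\,ds .
\]
Consequently $\|F_{\gamma,\nu_1}-F_{\gamma,\nu_0}\|_\infty\le\gamma^{-1}\|F_{\nu_1}-F_{\nu_0}\|_\infty$.

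\textup{(b)} If $\nu_s$ is the law of $w_s=w(1+sr)$, for a random pair $(w,r)$ with $|r|\le1/2$, then
\[
\cP[F_{\gamma,\nu_1}-F_{\gamma,\nu_0}](z)=\frac1{\pi\gamma}\int_0^1\E\Big[\frac r{1+sr}\Imag\frac{w_s}{\omega_s-w_s}\Big]ds .
\]
Consequently $\|F_{\gamma,\nu_1}-F_{\gamma,\nu_0}\|_\infty\le\gamma^{-1/2}\|r\|_{L^2}$.
\end{lemma}

\begin{proof}
The derivative in $\omega$ of the first equation in \eqref{eq:omega} is $\gamma-\int t^2(\omega-t)^{-2}d\nu$, which is nonzero by the second. The integrands and their first derivatives in $\omega$ and $s$ are bounded when $\omega$ stays in a compact subset of $\C^+$. So $s\mapsto\omega_s$ is $C^1$, by the implicit function theorem and uniqueness in \eqref{eq:MP}.

By stationarity, we may differentiate \eqref{eq:log} in $s$ with $m$ held fixed. Since $\arg(1+\gamma tm)=\arg(t-\omega)-\arg(-\omega)$, this gives both identities. The two bounds follow by letting $z$ tend to the real axis, using in (b) the Cauchy--Schwarz inequality and \eqref{eq:omega}.
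\end{proof}

The next lemma is a boundary continuity property of the subordination function. The argument is of the kind used by Biane \cite{Biane}.

\begin{lemma}\label{lem:omega}
Let $\gamma_n\to\gamma>0$ and $\nu_n\Rightarrow H\ne\delta_0$. Let $z_n\in\C^+$ tend to $x\in\overline{\C^+}\cup\{\infty\}$, with $x\ne0$ if $H(\{0\})>0$. Then $\omega_n=\omega_{\gamma_n,\nu_n}(z_n)$ converges to a point $\omega(x)\in\overline{\C^+}\cup\{\infty\}$ that depends only on $\gamma,H,x$. This point is not an atom of $H$, and it is infinite if and only if $x$ is.
\end{lemma}

\begin{proof}
Take random variables $t_n\sim\nu_n$ converging almost surely to $t\sim H$, and set $f_n=t_n/(\omega_n-t_n)$. By \eqref{eq:omega}, $\E|f_n|^2\le\gamma_n$. Pass to a subsequence along which $\omega_n\to\omega$ on the Riemann sphere. If $\omega=\infty$, then $f_n\to0$ almost surely and in $L^1$. Hence $z_n/\omega_n\to\gamma$ and $x=\infty$.

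Suppose that $\omega$ is finite. Since $|z_n|\le C|\omega_n|$, the point $x$ is finite, and $\omega=0$ forces $x=0$. By Fatou's lemma $\omega$ is not a nonzero atom of $H$, so it is not an atom at all. Thus $f_n\to f_\omega:=t/(\omega-t)$ almost surely and in $L^1$, and
\[
x=\gamma\omega+\omega\,\E f_\omega,\qquad\E|f_\omega|^2\le\gamma .
\]
If two distinct points $\omega,\omega'$ had these properties, subtraction would give $\E f_\omega f_{\omega'}=\gamma$. Equality in the Cauchy--Schwarz inequality then gives $f_\omega=\overline{f_{\omega'}}$ almost surely. As $H\ne\delta_0$, this means $\omega=\overline{\omega'}$. Both points lie in $\overline{\C^+}$, so they are equal, a contradiction.
\end{proof}

\subsection{Decomposition and conclusion}

Let $\tilde\nu_N$ be the law of $\hat w_1$. Set $r=|Y|^2/p-1$ and $r'=r\mathbf 1_{|r|\le1/2}$, and let $\nu_N'$ be the law of $w(1+r')$. By \eqref{eq:QF} with $A=I$,
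\begin{equation}\label{eq:r}
\|r\|_{L^q}\le\kappa/\sqrt p,\qquad\Prob(|r|>1/2)\le C/N .
\end{equation}
We write $\sqrt N(F^{M_N}-F_{\gamma_N,\nu_N})=h_N^{(0)}+h_N^{(1)}+h_N^{(2)}$, where
\[
h_N^{(1)}=\sqrt N(F_{\gamma_N,\hat\nu_N}-F_{\gamma_N,\tilde\nu_N}),\qquad h_N^{(2)}=\sqrt N(F_{\gamma_N,\nu'_N}-F_{\gamma_N,\nu_N}),
\]
and $h_N^{(0)}$ is the sum of $\sqrt N(F^{M_N}-F_{\gamma_N,\hat\nu_N})$ and $\sqrt N(F_{\gamma_N,\tilde\nu_N}-F_{\gamma_N,\nu'_N})$.

Since $q/(q+2)>1/2$, Theorem \ref{thm:approx}, Lemma \ref{lem:path}(a) and \eqref{eq:r} give $\E\|h_N^{(0)}\|_\infty\to0$, uniformly over the weights. Lemma \ref{lem:path}(a) and the Dvoretzky--Kiefer--Wolfowitz inequality give $\E\|h_N^{(1)}\|_\infty\le C$. Lemma \ref{lem:path}(b) and \eqref{eq:r} give $\|h_N^{(2)}\|_\infty\le C$. This proves (i).

For (ii) we use the following criterion. Let $h_N$ be bounded and right continuous, with countably many discontinuities. Suppose that
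\begin{equation}\label{eq:crit}
\cP[h_N](z_N)\to h(x)\quad\text{whenever } \C^+\ni z_N\to x\in\cX\cup\{\infty\}.
\end{equation}
Then $h$ is continuous and $h_N\to h$ uniformly on $\cX$. Indeed, each value $h_N(y)$ is approximated arbitrarily well by values of $\cP[h_N]$ at points arbitrarily close to $y$. So $h_N(x_N)\to h(x)$ whenever $x_N\to x$, and $\cX\cup\{\infty\}$ is compact.

\emph{The Gaussian term.} We can write $\sqrt N(F_{\hat\nu_N}-F_{\tilde\nu_N})=\beta_N\circ F_{\tilde\nu_N}$, where $\beta_N$ is a uniform empirical process. By Donsker's theorem and almost sure representation \cite{vdVW}, we may assume that $\beta_N$ converges uniformly to a Brownian bridge $\mathbb B$, almost surely. Fix such a realization. Then $\tilde\nu_N$ and $\hat\nu_N$ both converge weakly to $H$. Lemma \ref{lem:path}(a) gives
\[
\cP[h_N^{(1)}](z_N)=\frac1{\gamma_N}\int_0^1\cP[\beta_N\circ F_{\tilde\nu_N}](\omega_{N,s})\,ds,
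\]
where $\omega_{N,s}\to\omega(x)$ for every $s$, by Lemma \ref{lem:omega}.

Put $y_N=\Real\omega_{N,s}+\mathcal C\Imag\omega_{N,s}$. If $x$ is finite, then $y_N\to y=\Real\omega(x)+\mathcal C\Imag\omega(x)$. Almost surely in $\mathcal C$, the point $y$ is not an atom of $H$, whether $\omega(x)$ is real or not. Hence $\beta_N(F_{\tilde\nu_N}(y_N))\to\mathbb B(F_H(y))$. If $x=\infty$, then $|y_N|\to\infty$ in probability, and the limit is $0$ because $\mathbb B(0)=\mathbb B(1)=0$. By dominated convergence, \eqref{eq:crit} holds with limit
\begin{equation}\label{eq:G}
\mathbb G(x)=\gamma^{-1}\cP[\mathbb B\circ F_H](\omega(x)),\qquad\mathbb G(\infty)=0 .
\end{equation}
The covariance of $\mathbb B\circ F_H$ is $\Cov(\mathbf 1_{W\le y},\mathbf 1_{W\le y'})$, and $\cP[\mathbf 1_{[t,\infty)}](\omega)=1-\arg(\omega-t)/\pi$ for $\omega\neq t$. This gives the stated covariance of $\mathbb G$.

\emph{The mean.} Realize the convergence $(w,\sqrt p\,r')\to(W,R)$ almost surely, and apply Lemma \ref{lem:path}(b) to $(w,r')$. Fix $s$. Since $q>2$, one has $\sqrt p\,r'/(1+sr')\to R$ in $L^2$. By Lemma \ref{lem:omega}, the variables $w_s/(\omega_{N,s}-w_s)$ converge almost surely to $W/(\omega(x)-W)$, read as $0$ if $x=\infty$. They are bounded in $L^2$ by \eqref{eq:omega}, so they also converge weakly in $L^2$. The expectation of the product therefore converges, and it is bounded uniformly in $s$. As $\sqrt{N/p}\to\gamma^{-1/2}$, we obtain \eqref{eq:crit} for $h_N^{(2)}$ with limit $\mathfrak b$. This proves (ii).\qed

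\medskip
We also justify Remark \ref{rem:sharp}. If $H(\{0\})=0$, then by \eqref{eq:G} the process $\gamma\mathbb G$ is the boundary value of the bounded harmonic function $\cP[\mathbb B\circ F_H]\circ\omega_{\gamma,H}$. The image of $\omega_{\gamma,H}$ is open. So $\mathbb G\equiv0$ forces $\mathbb B\circ F_H=0$ almost everywhere, which has probability zero unless $H$ is a point mass.

\section{The case of a projector}\label{sec:proj}

We prove Corollary \ref{cor:proj}. Assumption \ref{ass} holds with $q=2+\epsilon/2$. For symmetric $A,B$,
\[
\Cov(Y^\top AY,Y^\top BY)=2\tr AB+(\mu_4-3)\sum_lA_{ll}B_{ll}.
\]
In particular $\Var(Y^\top AY)\ge\min(2,\mu_4-1)\|A\|_\HS^2$, and $\sigma>0$. For i.i.d.\ coordinates with a finite fourth moment and $\mu_4>1$, the standardized form $Y^\top AY$ is asymptotically normal whenever $\|A\|/\|A\|_\HS\to0$ \cite{BGK}. Apply this to linear combinations of $\Pi/\sqrt k$ and $I/\sqrt p$, whose operator norms tend to $0$. The combinations with vanishing limiting variance tend to $0$ in $L^2$. We get
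\[
\Big(\frac{|\Pi Y|^2-k}{\sqrt k},\frac{|Y|^2-p}{\sqrt p}\Big)\Longrightarrow(Z,R),
\]
a centered Gaussian pair with $\Var Z=\sigma^2$ and $\Cov(Z,R)=(\mu_4-1)\sqrt{\alpha/\gamma}$.

Since $|\Pi Y|^2/k\to1$ in probability, $w$ converges jointly with this pair to $W=a\mathbf 1_{Z<0}+b\mathbf 1_{Z>0}$. Moreover
\[
\E[R\mathbf 1_{Z>0}]=-\E[R\mathbf 1_{Z<0}]=\frac{(\mu_4-1)\sqrt{\alpha/\gamma}}{\sigma\sqrt{2\pi}} .
\]
Substituting in Theorem \ref{thm:clt} gives both formulas. Finally, $\frac b{\omega-b}-\frac a{\omega-a}$, evaluated at $\omega=\omega_{\gamma,H}(z)$, is a nonconstant holomorphic function of $z\in\C^+$, and it is bounded by \eqref{eq:omega}. So the boundary values of its imaginary part do not vanish identically.\qed

\section{Proof of Theorem \ref{thm:approx}}\label{sec:approx}

In this section $\gamma$ stands for $\gamma_N$, $\lambda:=\log N$, and $N$ is large. We first treat deterministic weights and vectors of fixed length. The vectors are not required to be isotropic or identically distributed, since both properties are lost when one conditions on the weights.

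\begin{proposition}\label{prop:det}
Let $t_1,\dots,t_N\in\R$ and $K\ge1$. Let $U_1,\dots,U_N\in\R^p$ be independent, with $|U_j|^2=p$ and
\begin{equation}\label{eq:K}
\E|U_j^\top AU_j-\tr A|^2\le K\|A\|_\HS^2
\end{equation}
for all real symmetric $A$. Set $S=\frac1N\sum_jt_jU_jU_j^\top$ and $\nu=\frac1N\sum_j\delta_{t_j}$. Then, with probability at least $1-e^{-\lambda^2}$,
\[
\|F^S-F_{\gamma,\nu}\|_\infty\le CK\lambda^{10}/N .
\]
Here $C$ and the threshold for $N$ depend only on the bounds for $\gamma$.
\end{proposition}

By separating real and imaginary parts, \eqref{eq:K} extends to complex symmetric $A$.

\subsection{Some preliminary lemmas}

The first lemma is a form of Pleijel's inequality \cite{Pleijel}.

\begin{lemma}\label{lem:pleijel}
For a probability measure $\rho$ with Stieltjes transform $m_\rho$, and $z=E+i\eta\in\C^+$,
\[
|\pi F_\rho(E)+L_\rho(z)+\eta\Real m_\rho(z)|\le\pi\eta\Imag m_\rho(z).
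\]
\end{lemma}

\begin{proof}
It is enough to take $\rho=\delta_x$. Write $\arg(x-z)=-\varphi$, so that $\eta m_\rho(z)=e^{i\varphi}\sin\varphi$. With $\theta=\min(\varphi,\pi-\varphi)$, the left side is $\theta-\sin\theta\cos\theta=\int_0^\theta2\sin^2\le\pi\sin^2\theta$.
\end{proof}

We write $\E_{j-1}$ and $\Var_{j-1}$ for the conditional expectation and variance given the past at time $j-1$.

\begin{lemma}\label{lem:mart}
Let $(X_j)_{0\le j\le N}$ be a complex adapted process with $|X_0|\le\beta$, where $\beta\ge1$. Suppose that
\[
|\E_{j-1}X_j|\le|X_{j-1}|+d_j,\qquad\Var_{j-1}X_j\le d_j,\qquad|X_j-\E_{j-1}X_j|\le7,
\]
for constants $d_j$ with $\sum d_j\le\beta$. Then $\Prob(\max_j|X_j|>5\beta)\le e^{-\beta/30}$.
\end{lemma}

\begin{proof}
Let $V_j=(1+|X_j|^2)^{1/2}$. By Jensen's inequality,
\[
\E_{j-1}V_j\le(1+|\E_{j-1}X_j|^2+d_j)^{1/2}\le V_{j-1}+\tfrac32d_j .
\]
As $V_j$ is a $1$-Lipschitz function of $X_j$, the martingale part of $V$ has increments at most $14$ and total conditional variance at most $\beta$. By Freedman's inequality \cite{Freedman}, it exceeds $\beta$ at some time with probability at most $\exp(-\beta^2/(2\beta+28\beta))$. Otherwise $V_j\le2\beta+\frac32\beta+\beta$ for all $j$.
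\end{proof}

We collect a few elementary facts. If two numbers lie in the same open upper or lower half-plane, the argument of their ratio is the difference of their arguments. For all $\zeta\neq-1$,
\begin{equation}\label{eq:arg}
|\arg(1+\zeta)|\le C|\zeta|,\qquad|\arg(1+\zeta)-\Imag\zeta|\le C|\zeta|^2 .
\end{equation}
Let $B$ be complex symmetric with $-\Imag B\succeq\eta'I$, $\eta'>0$, and let $G=B^{-1}$. From $\Imag G=G^*(-\Imag B)G$ we get
\begin{equation}\label{eq:ward}
\|G\|\le1/\eta',\qquad G^*G\preceq\Imag G/\eta' .
\end{equation}
The eigenvalues of $B$ lie in the lower half-plane, and we let $\cL(B)$ be the sum of their arguments. This is a continuous branch of $\arg\det$ on the convex set $\{\Imag B\prec0\}$, so $d\cL=\Imag\tr(B^{-1}dB)$.

\subsection{The interpolation}

We begin the proof of Proposition \ref{prop:det}. We may assume that $K\lambda^{10}<N$. Let $\mu=\mu_{\gamma,\nu}$, and fix $E\in\R$ that is not an atom of $\mu$. The function $\eta\mapsto\eta\Imag m(E+i\eta)$ increases continuously from $0$ to $1$. So we can choose $z=E+i\eta$ such that, with $m=m(z)$ and $v=\Imag m$,
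\begin{equation}\label{eq:scale}
N\eta v=K\lambda^{10}.
\end{equation}
Define the deterministic quantities
\[
c_j=\frac{t_j}{1+\gamma t_jm},\qquad h_j=-\frac{\Imag c_j}N=\frac{\gamma v|c_j|^2}N,\qquad\eta_j=\eta+\sum_{i>j}h_i,\qquad\rho_j=\frac{h_j}{\eta_j}.
\]
Since $|\Imag c_j|\le|c_j|$, one has $|c_j|\le1/(\gamma v)$. With \eqref{eq:scale} this gives $\rho_j\le1$. By \eqref{eq:MP}, $\eta_0=\Imag(-1/m)\le1/|m|\le1/v$, so that $\eta_0/\eta\le N$. As $\eta_{j-1}=(1+\rho_j)\eta_j$, we obtain
\begin{equation}\label{eq:sumrho}
\sum_j\rho_j\le2\log(\eta_0/\eta)\le2\lambda .
\end{equation}

Let $\Delta_j=\E U_jU_j^\top-I$. Then $\tr\Delta_j=0$, because $|U_j|^2=p$. Taking $A=\Delta_j$ in \eqref{eq:K} gives $\|\Delta_j\|_\HS^2\le K$. Split $\Delta_j=T_j+T_j'$, where $T_j$ is the spectral part of $\Delta_j$ corresponding to the eigenvalues of modulus at most $\lambda^{-2}$. Then
\begin{equation}\label{eq:split}
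\|T_j\|\le\lambda^{-2},\qquad\|T_j\|_\HS^2\le K,\qquad|\tr T_j|\le\tr|T_j'|\le K\lambda^2 .
\end{equation}
Set
\[
A_j=\frac{c_j}N(I+\Delta_j)+ih_jT_j',\qquad B_j=\frac1N\sum_{l\le j}t_lU_lU_l^\top+\sum_{l>j}A_l-z,\qquad G_j=B_j^{-1}.
\]
Thus $B_0$ is deterministic and $B_N=S-z$. The term $ih_jT_j'$ is chosen so that $\Imag A_j=-h_j(I+T_j)$. Hence
\begin{equation}\label{eq:pos}
-\Imag B_j\succeq(1-\lambda^{-2})\eta_jI,\qquad\|A_j\|\le3\sqrt K|c_j|/N .
\end{equation}
We follow the processes
\begin{align*}
X_j^T&=\eta_j\tr T(G_j-mI),\qquad T\in\{I,T_1,\dots,T_N\},\\
\Lambda_j&=\cL(B_j)+p\arg m-\sum_{l\le j}\big(\arg(1+\gamma t_lm)-\gamma\Imag(c_lm)\big).
\end{align*}
By \eqref{eq:MP}, $\Imag(zm)=\frac1N\sum_l\Imag(c_lm)$. So Lemma \ref{lem:log} shows that
\begin{equation}\label{eq:LambdaN}
\Lambda_N=\cL(S-z)-pL_\mu(z).
\end{equation}

\begin{lemma}\label{lem:init}
All the $|X_0^T|$, and $|\Lambda_0|$, are at most $CK\lambda^2$.
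\end{lemma}

\begin{proof}
By \eqref{eq:MP}, $B_0=m^{-1}(I+J)$ with $J=m\sum_l(c_l\Delta_l/N+ih_lT_l')$. By \eqref{eq:omega}, $\frac1N\sum_l|mc_l|^2\le1/\gamma$, and so $\|J\|_\HS^2\le CK$. Since the $\Delta_l$ are traceless, $|\tr J|\le|m|\eta_0K\lambda^2\le K\lambda^2$. Now
\[
G_0-mI=-JG_0=-mJ+J^2G_0,\qquad\|G_0\|\le2/\eta_0 .
\]
The first expression gives $|X_0^{T_l}|\le CK$, and the second gives $|X_0^I|\le CK\lambda^2$. Finally $\Lambda_0=\sum\arg(1+\zeta)$, the sum being over the eigenvalues $\zeta$ of $J$. Since $\sum|\zeta|^2\le\|J\|_\HS^2$, \eqref{eq:arg} gives $\Lambda_0=\Imag\tr J+O(K)$.
\end{proof}

\subsection{One Sherman--Morrison step}

Let $\tau$ be the first index $j$ such that
\[
|X_j^I|>K\lambda^6\qquad\text{or}\qquad\max_l|X_j^{T_l}|>K\lambda^4,
\]
with $\tau=\infty$ if there is none. Put $e_j=K\lambda^2\rho_j$.

\begin{lemma}\label{lem:step}
On $\{\tau\ge j\}$, each of the processes $X=X^T$ and $X=\Lambda$ satisfies
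\[
|X_j-\E_{j-1}X_j|\le7,\qquad\Var_{j-1}X_j\le Ce_j,\qquad|\E_{j-1}X_j|\le|X_{j-1}|+Ce_j,
\]
except that for $X^I$ the last term is $C\lambda^2e_j$.
\end{lemma}

\begin{proof}
We drop the index $j$ from $t_j,c_j,A_j,U_j$. For $s\in[0,1]$ let $G(s)=(B_{j-1}-sA)^{-1}$, and let $G=G(1)$. These matrices do not depend on $U$. Moreover $B_j=G^{-1}+tUU^\top/N$, so $G^{-1}$ has the same imaginary part as $B_j$.

\emph{Step 1: bounds on $G$.} On $\{\tau\ge j\}$, \eqref{eq:scale} gives $\Imag\tr G_{j-1}\le(1+C\lambda^{-4})pv$. By \eqref{eq:pos} and \eqref{eq:scale}, $\|A\|\|G_{j-1}\|\le C\lambda^{-10}$. Using $G(s)=G_{j-1}(I-sAG_{j-1})^{-1}$ and \eqref{eq:ward}, we obtain
\begin{equation}\label{eq:HS}
\|G(s)\|\le\frac2{\eta_j},\qquad\|G(s)\|_\HS^2\le(1+C\lambda^{-2})\frac{pv}{\eta_j}.
\end{equation}
By the definition of $\rho_j$, it follows that
\begin{equation}\label{eq:cG}
\frac{|c|^2}{N^2}\|G(s)\|_\HS^2\le(1+C\lambda^{-2})\rho_j,\qquad\|A\|^2\|G(s)\|_\HS^2\le CK\rho_j .
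\end{equation}
Since $G-G_{j-1}=GAG_{j-1}$ and $|c|v\le C$, we also have
\begin{equation}\label{eq:shift}
|\tr T(G-G_{j-1})|\le C\sqrt K/\eta_j\qquad\text{for }\|T\|\le1 .
\end{equation}

\emph{Step 2: quadratic forms.} Set
\[
Q=\frac{U^\top GU}N,\quad\delta=Q-\gamma m,\quad Q_T=\frac{U^\top GTGU}N,\quad\bar Q_T=\frac{\tr GTG}N,\quad\tilde c=\frac t{1+tQ}.
\]
Then $\Imag Q>0$, $1+tQ=(1+\gamma tm)(1+c\delta)$ and $c-\tilde c=c\delta\,\tilde c$. One has $|\tilde c|\le1/\Imag Q$, and $|Q_T|\le|GU|^2/N\le2\Imag Q/\eta_j$ by \eqref{eq:ward}. Therefore
\begin{equation}\label{eq:rank1}
|\tilde c\,Q_T|\le2/\eta_j .
\end{equation}
Write $\delta=(Q-\frac1N\tr G)+\frac1N\tr(G-mI)$. By \eqref{eq:shift}, $|\tr(G-mI)|\le CK\lambda^6/\eta_j$. Hence \eqref{eq:K}, \eqref{eq:cG} and \eqref{eq:scale} give
\begin{equation}\label{eq:delta}
\E_{j-1}|c\delta|^2\le CK\rho_j+C\rho_j\frac{K^2\lambda^{12}}{Nv\eta_j}\le Ce_j .
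\end{equation}
Since $\|GTG\|_\HS\le2\|G\|_\HS/\eta_j$, the same estimates give
\begin{equation}\label{eq:QT}
\E_{j-1}|c(Q_T-\bar Q_T)|^2\le CK\rho_j/\eta_j^2 .
\end{equation}

\emph{Step 3: the process $\Lambda$.} The determinant lemma and continuity in $t$ yield
\[
\cL(B_j)-\cL(B_{j-1})=-\int_0^1\Imag\tr(AG(s))\,ds+\arg(1+tQ).
\]
We have $G(s)-G=-(1-s)G(s)AG$. By \eqref{eq:cG} and \eqref{eq:split}, it follows that
\[
\tr(AG(s))=c\,\E_{j-1}Q+ih_j\tr(T_j'G)+O(K\rho_j)=c\,\E_{j-1}Q+O(e_j).
\]
Also $\arg(1+tQ)=\arg(1+\gamma tm)+\arg(1+c\delta)$. Thus
\[
\Lambda_j-\Lambda_{j-1}=\arg(1+c\delta)-\Imag\E_{j-1}[c\delta]+O(e_j),
\]
where the error term does not depend on $U$. The three claims for $\Lambda$ follow from \eqref{eq:arg} and \eqref{eq:delta}.

\emph{Step 4: the processes $X^T$.} The Sherman--Morrison formula gives
\[
\tr TG_j=\tr TG-\tilde c\,Q_T .
\]
The bound on $|X_j^T-\E_{j-1}X_j^T|$ follows from \eqref{eq:rank1}. The variance bound follows from \eqref{eq:rank1}--\eqref{eq:QT} and the identity
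\begin{equation}\label{eq:id}
\tilde c\,Q_T=c\bar Q_T+c(Q_T-\bar Q_T)-c\delta\,\tilde c\,Q_T .
\end{equation}
For the mean we use $G-G_{j-1}=GAG-GAGAG_{j-1}$. By \eqref{eq:cG} and \eqref{eq:split},
\[
\tr T(G-G_{j-1})=c\,\E_{j-1}Q_T+O(e_j/\eta_j).
\]
Now $(c-\tilde c)Q_T=c\delta\cdot\tilde c\,Q_T$. Insert \eqref{eq:id} in the last factor, and use \eqref{eq:rank1}--\eqref{eq:QT} and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:drift}
\E_{j-1}\tr T(G_j-G_{j-1})=c^2\bar Q_T\,\E_{j-1}\delta+O(e_j/\eta_j).
\end{equation}

Suppose that $T=T_l$. Then $|\bar Q_T|\le\|T\|_\HS\|G\|\|G\|_\HS/N$, so $|c\bar Q_T|^2\le CK\rho_j/\eta_j^2$. By \eqref{eq:delta}, the whole right side of \eqref{eq:drift} is $O(e_j/\eta_j)$. As $\eta_j\le\eta_{j-1}$, the claim follows.

Suppose that $T=I$. Then $|c^2\bar Q_I|\le(1+C\lambda^{-2})N\rho_j$ by \eqref{eq:cG}. Moreover
\[
N\E_{j-1}\delta=\tr(G-mI)+\tr T_j(G-mI)+m\tr T_j+\tr T_j'G .
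\]
Using \eqref{eq:shift}, the definition of $\tau$, \eqref{eq:split} and $|m|\le1/\eta_j$, we get
\[
N|\E_{j-1}\delta|\le\frac{|X_{j-1}^I|}{\eta_{j-1}}+\frac{CK\lambda^4}{\eta_j}.
\]
Therefore
\[
|\E_{j-1}X_j^I|\le\frac{\eta_j+(1+C\lambda^{-2})h_j}{\eta_{j-1}}|X_{j-1}^I|+CK\lambda^4\rho_j .
\]
Since $\eta_j+h_j=\eta_{j-1}$ and $|X_{j-1}^I|\le K\lambda^6$, this is at most $|X_{j-1}^I|+C\lambda^2e_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
By \eqref{eq:sumrho}, $\sum_je_j\le2K\lambda^3$. Apply Lemma \ref{lem:mart} to the $N+2$ processes stopped at $\tau$, using Lemmas \ref{lem:init} and \ref{lem:step}. Outside an event of probability at most $(N+2)e^{-\lambda^3/30}$, for all $j\le\min(\tau,N)$,
\[
|X_j^I|\le CK\lambda^5,\qquad\max_l|X_j^{T_l}|\le CK\lambda^3,\qquad|\Lambda_j|\le CK\lambda^3 .
\]
For $N$ large the first two bounds are below the thresholds that define $\tau$, so $\tau=\infty$. Apply Lemma \ref{lem:pleijel} to $\mu$ and to the ESD of $S$. With \eqref{eq:LambdaN} and \eqref{eq:scale}, we obtain
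\[
|F^S(E)-F_{\gamma,\nu}(E)|\le\frac Cp\big(|\Lambda_N|+|X_N^I|\big)+2\eta v\le\frac{CK\lambda^{10}}N .
\]
Any real $E$ can be approached from either side by points that are not atoms of $\mu$. By Fatou's lemma, the same estimate holds with the same probability at any given $E$, and also for the left limits at $E$. A union bound over the quantiles of $\mu$ of orders $l/N$, $1\le l<N$, and the monotonicity of both functions finish the proof.
\end{proof}

\subsection{Conditioning on the weights and conclusion}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $r_i=|Y_i|^2/p-1$. Set $U_i=Y_i/\sqrt{1+r_i}$ if $|r_i|\le1/2$. Otherwise let $U_i$ be an independent vector of uniform signs. In both cases $|U_i|^2=p$. So, with $A_0=A-\frac1p(\tr A)I$, one has $U_i^\top AU_i-\tr A=U_i^\top A_0U_i$. By \eqref{eq:QF}, and the Hanson--Wright inequality for signs,
\begin{equation}\label{eq:UQF}
\|U_i^\top AU_i-\tr A\|_{L^q}\le(2\kappa+C_0q)\|A\|_\HS,
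\end{equation}
with $C_0$ absolute. Let $\hat S=\frac1N\sum_i\hat w_iU_iU_i^\top$. Then $\rank(M_N-\hat S)\le2\#\{i:|r_i|>1/2\}$. By \eqref{eq:r} and Chernoff's bound, this is at most $2\lambda^2$ with probability at least $1-Ce^{-\lambda^2}$.

Let $\chi$ be the quantile function of $\hat w_1$. After enlarging the probability space, $\hat w_i=\chi(V_i)$, where $V_i$ is uniform on $(0,1)$ and the pairs $(U_i,V_i)$ are i.i.d. Fix an integer $3\le n\le N$, and assign to $i$ the label $\ell_i=\lceil nV_i\rceil$. Each label has probability $1/n$. Given all the labels, the $U_i$ are independent, and by \eqref{eq:UQF} and H\"older's inequality they satisfy \eqref{eq:K} with
\[
K=(2\kappa+C_0q)^2\,n^{2/q}.
\]
With probability at least $1-Ne^{-\lambda^2}$, no label is used more than $N_*:=2N/n+\lambda^2$ times. We work on this event.

If $1<\ell_i<n$, set
\[
t_i^-=\chi\big((\ell_i-1)/n\big),\qquad t_i^0=\hat w_i,\qquad t_i^+=\chi(\ell_i/n).
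\]
For the two extreme labels, set all three numbers to $0$. Let $S^-,S^0,S^+$ be the matrices built from these weights and the $U_i$, and let $\nu^\pm$ be the empirical law of the $t_i^\pm$. Then
\[
F^{S^+}\le F^{S^0}\le F^{S^-},\qquad\rank(\hat S-S^0)\le2N_*,\qquad\|F_{\nu^\pm}-F_{\hat\nu_N}\|_\infty\le\frac{3N_*}N .
\]
The last bound holds because the intervals $[t_i^-,t_i^+)$ attached to different labels are disjoint.

The weights $t_i^\pm$ are functions of the labels, so Proposition \ref{prop:det} applies conditionally to $S^\pm$. We combine it with Lemma \ref{lem:path}(a) and the rank inequality $\|F^A-F^B\|_\infty\le\rank(A-B)/p$ \cite[Theorem A.43]{BS}. With probability at least $1-CNe^{-\lambda^2}$,
\[
\|F^{M_N}-F_{\gamma,\hat\nu_N}\|_\infty\le C\Big(\frac{K\lambda^{10}}N+\frac1n\Big).
\]
The choice $n=\lceil N^{q/(q+2)}\rceil$ gives the first statement. For the second, take $n=N$ and use \eqref{eq:UQF} with $q=\lambda$ and with $\kappa\lambda$ in place of $\kappa$, so that $K\le C\lambda^2$.
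\end{proof}

\end{document}
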